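# On local equilibrium states that do not solve the local equilibrium equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parisi associated a quasi-solution of the zero temperature local equilibrium (min-sum) equations to each $k$-stable minimum of the coloring energy on a random graph, for large $k$. He left open whether it can be made exact. We show that in general it cannot, and we find the optimal order of the error. Let the average degree be $\beta q\ln q$, where $\beta>1$ is fixed and the number $q$ of colors is large; for $\beta\ge2$ the graph is uncolorable. For $k$ up to a small multiple of $\ln N$, the worst-case number of defective links is of order $N/k$. It remains of order $N/\ln N$ for a suitable valley surrounded by an energy barrier of order $N$. No configuration of this valley is compatible with any exact solution, and the cavity warnings of a lowest configuration are at distance of order $N$ from all exact solutions. These are results on local minima: we make no claim about ground states.

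## 1 Introduction

The cavity method describes the states of a disordered system by solutions of local equations. For coloring at zero temperature this correspondence was examined by Parisi [1]. He obtained an exact solution from every legal coloring, by whitening it. From a local minimum of positive energy he obtained only a *quasi-solution*, which satisfies the equations outside $o(N)$ links of a random graph with $N$ nodes. He did not quantify this error, and he remarked that true solutions might be missing.

Later rigorous results have the same approximate form. At positive temperature, Coja-Oghlan and Perkins [2, 3] decompose the Gibbs measure of a random factor graph into states whose messages satisfy belief propagation with total error $o(N)$. In the other direction, min-sum is known to fail on particular graphs with frustrated cycles, because it cannot distinguish a graph from its covers [4, 5]. However, a random graph has on average only a bounded number of cycles of each fixed length. One could therefore hope that every deep state is described by an exact solution, up to a few local corrections. We know of no earlier lower bound, growing with $N$, that excludes this.

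This note shows that the hope is false. For large $q$ and average degree $\beta q\ln q$, with $\beta>1$ fixed, the worst-case error for states with extensive barriers is of order exactly $N/\ln N$. The upper bound is a quantitative version of the argument of [1]. The new result is the lower bound.

The idea is to build a rigid state that leaves free about $N/\ln N$ pieces of the graph, each consisting of a cycle and a long tail. The cycle freezes the tail, but the local equations cannot detect this. Rigid states are known for colorings [6] and for two-color partitions [7]. Here we must also prescribe the colors that the state presents to a linear number of nodes, with so few mistakes that almost all pieces are untouched.

Section 2 states the theorems and proves the upper bound. Section 3 builds the state, and Section 4 proves the lower bounds. The second moment computation needed for the construction is in Section 5.

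## 2 Measuring a quasi-solution

### 2.1 Warnings and defective links

Let $G$ be a uniformly random graph with $N$ nodes and $\lfloor dN/2\rfloor$ links, and let $A(i)$ be the set of neighbors of $i$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $q$ and $d$. A configuration $\tau$ assigns to each node a color in $[q]=\{1,\dots,q\}$. Its energy $H(\tau)$ is the number of monochromatic links. As in [1], it is *$k$-stable* if no change inside a ball of radius $k$ lowers its energy.

For $h\in\mathbb R^q$ put
$$U(h)(c)=\min_{c'}\big(h(c')+1[c=c']\big)-\min_{c'}h(c')=\min\Big\{1,\big(\min_{c'\ne c}h(c')-h(c)\big)^+\Big\}.$$
A family of *warnings* $u$ assigns a vector $u_{i\to j}\in[0,1]^q$ to each directed link. The local equilibrium equations are
$$u_{i\to j}=U(h_{i\to j}),\qquad h_{i\to j}=\sum_{l\in A(i)\setminus j}u_{l\to i}.\tag{1}$$
The zero vector corresponds to white and the unit vector $e_c$ to the color $c$. We also allow fractional values. Using the $\ell^1$ norm, define the *residual*
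$$R(u)=\sum_{i\to j}R_{i\to j},\qquad R_{i\to j}=\|u_{i\to j}-U(h_{i\to j})\|.$$
In [1] the error is measured on the fields $h$. Since $U$ is Lipschitz, our lower bounds on $R$ imply the same bounds for the fields, up to constants.

The family $u=0$ always solves (1), so we must say how a solution should be related to a state. There are two natural requirements, and we consider both.

The first is compatibility. The warnings define a local energy on each link,
$$\Phi_{ij}(c,c')=h_{i\to j}(c)+h_{j\to i}(c')+1[c=c'].$$
The link $ij$ is *defective* for $(u,\tau)$ if one of its two equations (1) fails, or if $(\tau(i),\tau(j))$ is not among the minimizers of $\Phi_{ij}$. Let $D(u,\tau)$ be the number of defective links.

The second is closeness to the true cavity fields of a configuration $\sigma$. Let $H^{ij}$ be the energy with the link $ij$ removed. For each directed link choose a set $S=S(i,j)$ containing $i$, and put
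$$\Delta_S(c;i,j)=\min\{H^{ij}(\tau)-H^{ij}(\sigma):\ \tau(i)=c,\ \tau=\sigma\text{ outside }S\}.$$
We call $u^S_{i\to j}=U(\Delta_S(\cdot\,;i,j))$ the *cavity warnings* of $\sigma$. When $S$ consists of the nodes at distance less than $b$ from $i$ in $G-ij$, we write $\Delta_b$ and $u^{(b)}$. These are the quasi-solutions of [1].

### 2.2 Three theorems

Put $k_N=\lfloor \ln N/(8\ln d)\rfloor$.

**(A)** *Fix $q\ge2$ and $d\ge2$. There is a constant $C$ such that w.h.p., for every $k\ge2$ and every $k$-stable $\sigma$, some $1\le b<\min(k,k_N)$ satisfies*
$$D(u^{(b)},\sigma)+R(u^{(b)})\le \frac{CN}{\min(k,\ln N)}.$$

In the next two theorems $\beta>1$ is arbitrary, $q\ge q_0(\beta)$ and $d=\beta q\ln q$. The constants $c,\delta>0$ depend only on $\beta$ and $q$. For $\beta\ge2$ the first moment bound shows that $G$ is w.h.p. uncolorable.

**(B)** *W.h.p. there are a configuration $\sigma$ and a set $Q$ of at least $0.99N$ nodes with the following properties. Let the valley $\mathcal V$ consist of the configurations that differ from $\sigma$ on at most $\delta N$ nodes of $Q$, and are arbitrary elsewhere.*

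1. *Every $\tau\in\mathcal V$ satisfies $H(\tau)\ge H(\sigma)+\#\{v\in Q:\tau(v)\ne\sigma(v)\}$.*
2. *$D(u,\tau)\ge cN/\ln N$ for every $\tau\in\mathcal V$ and every family of warnings $u$.*
3. *Let $u^S$ be the cavity warnings of $\sigma$ for any sets with $|S(i,j)|\le\delta N$. Then $R(u)\ge cN/\ln N$ whenever $\|u-u^S\|\le\delta N$.*

**(C)** *Let $1\le k=k(N)\le k_N$. W.h.p. there is a configuration $\sigma$ that is $k$-stable but not $(2k+1)$-stable, and satisfies $D(u,\sigma)\ge cN/k$ for every $u$. Moreover, $R(u)\ge cN/k$ whenever $\|u-u^{(b)}\|\le\delta N$ for some $1\le b\le k$.*

Thus (A) is sharp for $2\le k\le k_N$. By (B), the order $N/\ln N$ cannot be improved even if we assume stability under all changes of $\delta N$ colors.

We use the following standard properties, which hold w.h.p. All degrees are at most $\ln N$, and the sum of their squares is at most $2d^2N$. All balls of radius $k_N$ have at most $\sqrt N$ nodes. At most $N^{0.6}$ nodes have a cycle in their ball of radius $2k_N$. For the last property, count the paths of length at most $4k_N$ whose end is adjacent to an earlier node of the path other than its predecessor. Their expected number is $O(\sqrt N\ln N)$.

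**Proof of (A).** Put $k'=\min(k,k_N)$. For $b\le k'$, the integer $\Delta_b(c;i,j)$ is non-increasing in $b$. It is at most $|A(i)|$ and, by stability, at least $-1$. Summed over colors and directed links, the number of changes as $b$ increases is therefore $O(N)$. Choose $b<k'$ such that $\Delta_b=\Delta_{b+1}$ outside $O(N/k')$ links. Discard also the $O(N^{0.6}\ln N)$ links having an end whose ball of radius $2k_N$ is not a tree.

On a remaining link, minimizing branch by branch shows that the field $h_{i\to j}$ computed from $u^{(b)}$ equals $\Delta_{b+1}(\cdot\,;i,j)$ up to a constant. Hence (1) holds. Up to a constant, $\Phi_{ij}(c,c')$ is the least energy obtainable, with colors $c,c'$ at $i,j$, by changes within distance $b$ of $\{i,j\}$. By stability it is minimized at $(\sigma(i),\sigma(j))$. This bounds $D$, and $R\le4D$ for these warnings. ∎

## 3 Building the state

We treat (B) and (C) together. From now on $q$ is large in terms of $\beta$, and $\varepsilon>0$ is small in terms of $\beta$ and $q$.

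### 3.1 Preparing the graph

For the probabilistic arguments we choose both ends of every link independently and uniformly. This multigraph is simple with probability bounded away from zero, and is then distributed as $G$. Given its degrees, it is a uniform pairing of half-links.

W.h.p.,
$$\text{every set }X\text{ of at most }N/d^3\text{ nodes spans at most }2|X|\text{ links.}\tag{2}$$
Indeed, the probability of a counterexample of size $x$ is at most $(e^3d^2x/16N)^x$.

To *close* a set, we repeatedly add a node having at least three links to it. If the initial size is at most $z$, where $4z\le N/d^3$, the final size is at most $4z$. Otherwise the first $3z$ additions would give $9z$ links on at most $4z$ nodes.

Let $W$ consist of the first $n_0=\lfloor10^4N/d\rfloor$ nodes. Two disjoint subsets of $W$ of size at least $n_0/10$ are joined on average by at least $99n_0$ links. Chernoff's bound and a union bound over $4^{n_0}$ pairs show that w.h.p.
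$$\text{any two such subsets are joined by more than }3n_0\text{ links.}\tag{3}$$

Put $t=\lfloor\ln q/\sqrt{\ln\ln q}\rfloor$. Consider the nodes whose degree differs from $d$ by more than $d^{2/3}$, or which have more than $t$ half-links paired into $W$. By Poisson tail bounds there are w.h.p. at most $q^{-20}N$ of them. Let $Z$ be the closure of this set. Then $|Z|\le4q^{-20}N$, and by Cauchy–Schwarz $Z$ has at most $q^{-8}N$ neighbors. Let $V$ be the complement of $W\cup Z$. Every node outside $Z$ has at most $t+2$ half-links that do not lead to $V$.

We reveal the degrees, which half-links are paired into $W$, all links inside $W$, and the set $Z$ with all its links. Any re-pairing consistent with these data gives the same $Z$. The remaining randomness therefore consists of two independent uniform pairings. One forms the *inner* links, inside $V$. The other forms the *outer* links, between $V$ and $W\setminus Z$. There are at least $N$ outer links.

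### 3.2 Finding the chains

A *chain* is a path $v_0,\dots,v_L$ in $W$, where $L=\ell+\lambda$. Its *tail* consists of the $\lambda$ links from $v_\ell$ to $v_L$.

- For (B) we require $\lambda=\lceil\ln N\rceil$, $3\le\ell<3\ln N$, and an additional link $v_0v_\ell$, the *chord*.
- For (C) we take $\ell=\lambda=2k+1$, and there is no chord.

We use only nodes of $W$ that are outside $Z$, are not adjacent to $Z$, and lie on no cycle of length at most three inside $W$. W.h.p. there are at least $0.95n_0$ of them.

As long as $0.9n_0$ of these nodes are unused, we can find another chain. As in [8], run depth first search on the unused nodes until the finished and the unvisited sets have equal size. No link joins these two sets. By (3), the stack is therefore a path of at least $0.7n_0$ nodes. This suffices for (C).

For (B), the component of this path among the unused nodes has more than $3n_0$ links, again by (3). It contains a subgraph of minimum degree at least three, and hence a cycle of length at most $2\log_2N+2\le3\ln N$. Deleting the cycle leaves a piece of the path with at least $\sqrt N$ nodes. Join the cycle to this piece by a shortest path, and continue along the longer part of the piece. The first $\lambda$ links form the tail.

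We choose in this way $2g$ disjoint chains, where $g=\lfloor\varepsilon N/\lambda\rfloor$, using only revealed data. We call half of them *plain* and half *biased*. Let $\Gamma\subset W\setminus Z$ consist of their nodes and of their neighbors in $W$.

### 3.3 Prescribing the colors around the chains

Give each chain its own symbols $c_{-1},c_0,\dots,c_L$, and give $v_i$ the list $\{c_i,c_{i-1}\}$. For (B), identify $c_{-1}$ with $c_{\ell-1}$. Every other node of $\Gamma$ gets a list with one new symbol. Adjacent nodes share a symbol only along a path link or a chord, and then they share exactly one. Here we use that $v_0$ and $v_{\ell-1}$ are not adjacent in case (B), since triangles were excluded.

Two distinct symbols *conflict* if they occur in the lists of equal or adjacent nodes. Each symbol has at most $6t+6<q$ conflicts. Fix a partition of the symbols into $6t+7$ classes without internal conflicts. Give each symbol an independent random ordering of $[q]$. Proceeding class by class, let each symbol take the first color in its ordering that no conflicting symbol has taken.

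Next, each outer half-link at a node of $W\setminus Z$ *demands* a color. At a node of $\Gamma$ the demands are chosen uniformly, with independent additional randomness, subject to two rules.

- Every color outside the list is demanded at least $t+10$ times.
- Colors in the list are never demanded, except that $c_L$ is demanded exactly once at the last node of a biased chain.

This is possible because $t=o(d/q)$. All other demands are independent and uniform.

By color symmetry each demand is uniform. The demands at $\Gamma$ depend on at most $C\varepsilon N$ independent variables, each affecting at most $C$ demands, where $C$ depends only on $\beta$ and $q$.

**Lemma 1.** *W.h.p. there are a coloring $\sigma$ of $V$ and a possible outcome of the lists and demands such that all but $O(N^{0.9})$ nodes $v\in V$ have the following properties. Every outer link at $v$ demands $\sigma(v)$. For each $c\ne\sigma(v)$, the node $v$ has at least $t+30$ more neighbors in $V$ of color $c$ than of color $\sigma(v)$.*

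The proof is in Section 5. Until then the argument is deterministic, and the graph is simple.

### 3.4 Completing the configuration

Close the set of exceptional nodes of Lemma 1 inside $V$, and let $Q$ be the rest of $V$. Only $O(N^{0.9})$ nodes are removed, so $|Q|\ge0.99N$. For $v\in Q$, let $n_c(v)$ count its neighbors in $Q$ of color $c$, and let $n_*(v)$ count its neighbors outside $Q$. Then
$$n_c(v)\ge n_{\sigma(v)}(v)+n_*(v)+20\qquad(c\ne\sigma(v)).\tag{4}$$

A node of $\Gamma$ is *sound* if all its neighbors in $V$ are in $Q$. A chain is *intact* if its nodes and their neighbors in $W$ are sound. For (C) we also require the ball of radius $2k$ around $v_0$ to be a tree. Then no ball of radius $k$ contains all of $v_0,\dots,v_\ell$. All but $O(N^{0.9})$ chains are intact, so there are at least $g/2$ intact chains of each kind.

Call a configuration *regular* if it equals $\sigma$ on $Q$ and gives every sound node a color in its list. We say that $v_i$ is *shifted* if it has color $c_{i-1}$, and *unshifted* if it has color $c_i$. In a regular configuration, the links touching an intact chain contribute the following energy $E$:

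- one unit for each $i\ge1$ with $v_i$ shifted and $v_{i-1}$ unshifted;
- one unit if there is a chord and both $v_0$ and $v_\ell$ are shifted;
- one unit if the chain is biased and $v_L$ is unshifted.

The rest of the energy does not depend on the intact chains. We extend $\sigma$ to a regular configuration that minimizes this rest and is unshifted on all intact chains.

The essential property of an intact chain is:
$$\text{if }v_i\text{ is shifted and }i\ge\ell,\text{ then some link among }v_0,\dots,v_i\text{ is monochromatic.}\tag{5}$$
Indeed, if no path link is monochromatic, all of $v_0,\dots,v_i$ are shifted. In case (B) the chord is then monochromatic. In case (C) this cannot happen if the configuration differs from $\sigma$ only inside a ball of radius $k$, and we use (5) only for such configurations. Wherever (5) applies, $E$ is at least its value at $\sigma$, which is $0$ for a plain chain and $1$ for a biased chain.

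Now let $\tau$ differ from $\sigma$, within $Q$, on a set $X$ with $|X|\le N/d^3$. We *repair* $\tau$ in two steps.

First reset $X$ to $\sigma$. By (2), the links touching $X$ previously had energy at least $\sum_{v\in X}n_{\tau(v)}(v)-4|X|$. They now have energy at most $\sum_{v\in X}(n_{\sigma(v)}(v)+n_*(v))$. By (4), the energy drops by at least $16|X|$.

Then reset to $\sigma$, one at a time, the sound nodes whose color is outside their list. Each reset lowers the energy by at least $(t+10)-1-(t+2)=7$. The result is regular, and it differs from $\sigma$ only where $\tau$ did.

Taking $\delta\le d^{-3}$, this proves (B1) and the $k$-stability in (C). In case (C), shifting a whole intact biased chain lowers the energy by one. That chain lies within distance $2k+1$ of $v_\ell$, so $\sigma$ is not $(2k+1)$-stable.

We also obtain, for the cavity warnings considered in (B) and (C),
$$u^S_{v\to w}=e_{\sigma(v)}\ \ (v\in Q),\qquad u^S_{v_i\to v_{i+1}}=e_{c_i}\ \ \text{on the tails of intact plain chains.}\tag{6}$$
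To see this, take a configuration allowed in the definition of $\Delta_S$ that changes the color of the sending node. If that node is in $Q$ or has left its list, the repair restores its color and lowers the energy by at least one, even with a link removed. Otherwise it is a shifted node $v_i$ with $i\ge\ell$. We then repair and unshift the chain, and gain at least one by (5).

## 4 Violating the equations

### 4.1 There is no compatible solution

The next lemma is the optimality property of Weiss and Freeman [4], in a form that allows ties and covers.

Let $Y$ be a connected graph with at most one cycle. Let $y\mapsto\bar y$ map it to $G$, preserving adjacency and injectively on the neighbors of each node. Given $\tau$, define an energy $H_Y$ on the colorings of $Y$. It counts the monochromatic links of $Y$. In addition, for each $y$ and each $z\in A(\bar y)$ that is not the image of a neighbor of $y$, it has an *external* term, equal to one if $y$ has color $\tau(z)$.

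**Lemma 2.** *If no link touching the image of $Y$ is defective for $(u,\tau)$, then the coloring $y\mapsto\tau(\bar y)$ minimizes $H_Y$.*

**Proof.** Put $h_v=\sum_{z\in A(v)}u_{z\to v}$. On a non-defective link, $\min_{c'}\Phi_{vz}(c,c')$ equals $h_v(c)$ up to a constant. Consequently
$$\Phi_{vz}(c,c')-\Phi_{vz}(\tau(v),\tau(z))\ge h_v(c)-h_v(\tau(v))\ge0.\tag{7}$$
For another coloring $\omega$ of $Y$, put
$$m_{z,y}=u_{z\to\bar y}(\omega(y))-u_{z\to\bar y}(\tau(\bar y)),\qquad m_y=\sum_{z\in A(\bar y)}m_{z,y}\ge0.$$
Since $h_{v\to z}=h_v-u_{z\to v}$, inequality (7) shows that passing to $\omega$ increases an external term by at least $m_{z,y}$. Applied from either end, it shows that the term of a link $yy'$ increases by at least $m_{\bar y',y}+m_{\bar y,y'}-\min(m_y,m_{y'})$. The total increase is thus at least
$$\sum_ym_y-\sum_{yy'}\min(m_y,m_{y'}).$$
This is non-negative, because the links of $Y$ can be assigned injectively to their ends. ∎

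For (C), take $Y$ to be the path of an intact biased chain. Shifting it lowers $H_Y$, so the chain touches a defective link. A link touches at most two chains, and hence $D(u,\sigma)\ge g/4$.

For (B2), let $\tau\in\mathcal V$, write $D=D(u,\tau)$, and let $X$ be the subset of $Q$ on which $\tau\ne\sigma$. By Lemma 2 with $Y$ a single node, at most $2D$ nodes can lower the energy by changing their own color. By (2), at least half of the nodes of $X$ have at most eight neighbors in $X$. By (4), each of these can lower the energy by returning to $\sigma$. Thus $|X|\le4D$.

A sound node that is outside its list and has no neighbor in $X$ can also lower the energy. Therefore, for all but $O(D)$ intact chains, the neighbors in $V$ have their demanded colors, while the chain and its neighbors in $W$ respect their lists.

Take such a biased chain. Let $Y$ consist of two copies of its path, with $v_0$ of each copy joined to $v_\ell$ of the other. This graph has one cycle. The coloring induced by $\tau$ has $H_Y=2E\ge2$. If instead one copy is entirely shifted and the other is entirely unshifted, neither chord is monochromatic, and $H_Y=1$. By Lemma 2 the chain touches a defective link. Hence $g/2\le O(D)$, which proves (B2).

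### 4.2 There is no nearby solution

We now prove (B3) and the last assertion of (C). Take $\delta=\min(d^{-3},\varepsilon/16)$, suppose that $\|u-u^S\|\le\delta N$, and write $R=R(u)$.

We first control the warnings leaving $Q$. For $v\in Q$ put
$$\epsilon_v=\sum_{z\in A(v)\cap Q}\min\{2,\|u_{z\to v}-e_{\sigma(z)}\|\},$$
and let $X=\{v\in Q:\epsilon_v>18\}$. By (6), $|X|\le\delta N$.

For $v\in Q\setminus X$ and $c\ne\sigma(v)$, (4) gives $h_{v\to w}(c)-h_{v\to w}(\sigma(v))\ge19-\epsilon_v\ge1$. For these nodes, therefore, $\|u_{v\to w}-e_{\sigma(v)}\|=R_{v\to w}$. Using (2), we get
$$18|X|\le\sum_{v\in X}\epsilon_v\le R+8|X|.$$
So $|X|\le R/10$, and
$$\sum_{v\in Q}\sum_{w\in A(v)}\|u_{v\to w}-e_{\sigma(v)}\|\le R+2dq|X|=O(R).\tag{8}$$

For a sound node $z$, put $\epsilon'_z=\sum_{v\in A(z)\cap Q}\|u_{v\to z}-e_{\sigma(v)}\|$. Let $c$ be outside its list. If $\epsilon'_z<1$, the demands prevent $c$ from minimizing $h_{z\to w}$, so $U(h_{z\to w})(c)=0$. In all cases, then,
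$$u_{z\to w}(c)\le R_{z\to w}+\epsilon'_z.\tag{9}$$

For a node $v$ of an intact plain chain, define
$$\xi_v=\sum_{w\in A(v)}(R_{v\to w}+R_{w\to v})+\epsilon'_v+\sum_{z\in A(v)\cap W}\epsilon'_z.$$
By (8), the sum of all $\xi_v$ is $O(R)$. Suppose that $v$ has list $\{c,c'\}$. We have $U(h)(c)\le h(c')$ for $h\ge0$, and no neighbor of $v$ in $Q$ has color $c'$. Together with (9), this gives
$$u_{v\to w}(c)\le\xi_v+\sum_z u_{z\to v}(c'),\tag{10}$$
where $z$ runs over the neighbors of $v$ in $W$, other than $w$, whose list contains $c'$.

Fix the chain, and let $\xi$ be the sum of its $\xi_v$. We apply (10) first backwards and then forwards.

Put $y_i=u_{v_i\to v_{i-1}}(c_{i-1})$ and $y_{L+1}=0$. Then $y_i\le\xi_{v_i}+y_{i+1}$. If there is a chord,
$$u_{v_0\to v_\ell}(c_{-1})\le\xi_{v_0}+y_1\le\xi,\qquad u_{v_\ell\to v_0}(c_{-1})\le\xi_{v_\ell}+y_{\ell+1}\le\xi.$$
Now put $x_i=u_{v_i\to v_{i+1}}(c_i)$ and $x_{-1}=0$. Then $x_i\le\xi_{v_i}+x_{i-1}$, except that in case (B) one chord term is added at $i=0$ and one at $i=\ell$. Hence $x_i\le3\xi$ for all $i$.

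By (6), the cavity value of $x_i$ along the tail is one. A chain with $\xi<1/6$ therefore contributes at least $\lambda/2$ to $\|u-u^S\|$. There are at most $2\delta N/\lambda\le g/4$ such chains. At least $g/4$ intact plain chains thus have $\xi\ge1/6$, and $R$ is at least a constant times $N/\lambda$. This completes the proofs of (B) and (C), given Lemma 1.

## 5 Counting the rigid colorings

We prove Lemma 1 by a second moment computation followed by concentration, a combination due to Frieze [9]. The comparison between overlap entropy and a quadratic form follows Achlioptas and Naor [10]. The formulation through couplings is close to that of Backhausz, Bordenave and Szegedy [11]. The additional work is to impose both rigidity and the demands while keeping the second moment ratio below $\exp(O(N^{2/3}\ln N))$.

In Sections 5.1 and 5.2, asymptotic notation refers to $q\to\infty$ at fixed $\beta$. We write $\mathrm{KL}$ for relative entropy.

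### 5.1 One node

Let $\phi(x)=x\ln x-x+1$. We have $\phi(0)=1$, and $\phi(1-\theta)>\theta^2/2$ for $0<\theta\le1$. By going slightly beyond the root of $\beta\phi(1-\theta)=1$, we can choose $0<\theta'<\theta<1$ and $\zeta>0$ with
$$\beta\phi(1-\theta')>1,\qquad \beta\theta^2<2(1-\zeta).\tag{11}$$
Put $s=(1-\theta)/q$ and $m_*=\lfloor(1-\theta')\beta\ln q\rfloor$. Let $\pi_a$ give mass $s$ to the color $a$ and equal masses to the other colors.

For $n=(1+o(1))d$, define a law $\mu_{n,a}$ on $[q]^n$ as follows. The number of positions of color $a$ is $m=\lfloor ns\rfloor$ or $m+1$, with mean $ns$, and these positions are chosen uniformly. The other positions receive uniform colors different from $a$, conditioned on each such color occurring at least $m_*$ times. Every coordinate has law $\pi_a$. Also $m_*-m-1\ge t+30$, since $t=o(\ln q)$.

**Lemma 3.** *There is $\eta=o(1)$ such that every law $\nu$ on $[q]^n$, with marginals $\nu_i$, satisfies*
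$$\mathrm{KL}(\nu\|\mu_{n,a})\ge\sum_i f_a(\nu_i),\qquad f_a(\nu_i)=\Big(1-\frac\eta d\Big)\mathrm{KL}(\nu_i\|\pi_a)-\eta\,(\nu_i(a)-s)^2.$$
*The function $f_a$ is convex.*

**Proof.** Convexity holds for small $\eta$ because the Hessian of relative entropy is at least the identity. We may assume $\nu\ll\mu_{n,a}$.

If a law $\mu$ has density $w$ with respect to a product $\pi^{\otimes n}$, the variational formula for relative entropy, with test function $\sum_i\ln(\nu_i/\pi)(x_i)$, gives
$$\mathrm{KL}(\nu\|\mu)\ge\sum_i\mathrm{KL}(\nu_i\|\pi)-\ln\mathbb E_{\otimes\nu_i}w.\tag{12}$$
We apply this to the two stages of the definition of $\mu_{n,a}$.

*The positions of color $a$.* The reference law is Bernoulli$(s)$. The density $w$ depends only on the number of these positions, and is $O(\sqrt m)$. Let $s_i=\nu_i(a)$, and let $\bar s\in[m/n,(m+1)/n]$ be their average. Ehm's theorem [12] bounds the total variation distance between a sum of independent Bernoulli$(s_i)$ variables and $\mathrm{Bin}(n,\bar s)$ by
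$$\frac{\sum_i(s_i-\bar s)^2}{(n+1)\bar s(1-\bar s)}.$$
Put $x=\bar s/s$ and $y=(1-\bar s)/(1-s)$. The mean of $w$ under $\mathrm{Bin}(n,\bar s)$ is
$$x^my^{n-m-1}\big((m+1-ns)y+(ns-m)x\big)\le(sx+(1-s)y)^n=1,$$
by the arithmetic-geometric mean inequality. The loss in (12) is therefore at most $O(m^{-1/2})\sum_i(s_i-s)^2$.

*The other positions.* Now let $\nu_i$ be arbitrary laws on the other $q-1$ colors, at the remaining positions. The reference law $\pi$ is uniform. Let $\Lambda=(\beta+o(1))\ln q$ be the mean count of a color under the reference law, and let $\mathcal A$ be the event that all counts are at least $m_*$. Set
$$\delta_i=\nu_i-\pi,\qquad S_c=\sum_i|\delta_i(c)|,\qquad \mathcal H_c=\sum_i\big(\sqrt{\nu_i(c)}-\sqrt{\pi(c)}\big)^2.$$
Then $\mathcal H:=\sum_c\mathcal H_c\le\sum_i\mathrm{KL}(\nu_i\|\pi)$. By Cauchy–Schwarz, $S_c\le\mathcal H_c+2\sqrt{\Lambda\mathcal H_c}$.

Call $c$ *tame* if $\mathcal H_c\le1$, and *wild* otherwise. Tame colors have $S_c\le3\sqrt{\Lambda\mathcal H_c}$, and wild colors have $S_c\le3\sqrt\Lambda\,\mathcal H_c$. There are at most $\mathcal H$ wild colors.

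Fix $1<\beta'<\beta\phi(1-\theta')$ and put $p=q^{-\beta'}$. Consider the product law $\bigotimes_i(\pi+z\delta_i)$, with $0\le z\le1$. Even if two positions are omitted, the count of a tame color has mean $(\beta+o(1))\ln q$. By Chernoff's bound it is below $m_*$ with probability at most $p$. Two distinct tame counts are both below $m_*$ with probability at most $p^2$, by the same bound applied to their sum.

Let $P(z)$ be the probability under this law that all tame counts are at least $m_*$. Then
$$\mathbb P_{\otimes\nu_i}(\mathcal A)\le P(1),\qquad P(0)\le\mathbb P_{\otimes\pi}(\mathcal A)+p\mathcal H.$$
At $z=0$, conditioning on the color of one position gives one value of this probability for tame colors and another for wild colors. The two values differ by at most $p$. Since $\sum_c\delta_i(c)=0$,
$$|P'(0)|\le p\sum_{c\text{ wild}}S_c\le3p\sqrt\Lambda\,\mathcal H.$$

The second derivative is a sum over ordered pairs of positions $i\ne j$. Fix the other positions, and let $\mathcal D$ be the set of tame colors that occur there fewer than $m_*$ times. The event does not distinguish among colors outside $\mathcal D$ at $i$ or at $j$. Merging these colors, we bound the absolute contribution of the pair by $4\sum_{c,c'\in\mathcal D}|\delta_i(c)||\delta_j(c')|$. Thus, with sums over tame colors,
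$$|P''(z)|\le4p\sum S_c^2+4p^2\Big(\sum S_c\Big)^2\le8p\sum S_c^2\le72p\Lambda\mathcal H.$$
Since $\mathbb P_{\otimes\pi}(\mathcal A)\ge1-qp\ge1/2$, Taylor's formula bounds the loss in (12) by $O(p\Lambda)\sum_i\mathrm{KL}(\nu_i\|\pi)$. Here $p\Lambda=o(1/d)$.

Finally, apply the second estimate conditionally on the positions of color $a$, and average using convexity of relative entropy. The chain rule combines the result with the first estimate and gives the lemma. ∎

### 5.2 One link

Put $\pi(a,b)=\pi_a(b)/q$. This is a symmetric law on pairs of colors. For a law $r$ on $[q]^2$, let $I(r)$ be its relative entropy with respect to the uniform law.

Let $\rho$ be the law of four colors $(A,B,A',B')$, and let $r$ be the law of $(A,A')$. Define $I=I(r)$ and
$$K=\mathrm{KL}(\rho\|\pi\otimes\pi)-I,$$
$$T=\mathbb E\big(\rho(B=A\mid A,A')-s\big)^2+\mathbb E\big(\rho(B'=A'\mid A,A',B)-s\big)^2.$$
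Call $\rho$ *symmetric* if $(B,A,B',A')$ also has law $\rho$. Put $d_+=d+d^{2/3}$.

**Lemma 4.** *If $\rho$ is symmetric and both $(A,B)$ and $(A',B')$ have law $\pi$, then*
$$\Psi(\rho):=\frac{2(1-\zeta)}{d_+}I+2\Big(1-\frac\eta d\Big)K-2\eta T\ \ge\ \mathrm{KL}(\rho\|\pi\otimes\pi).$$

**Proof.** Put $x(a,a')=q^2r(a,a')-1\in[-1,q-1]$ and $\chi=q^{-2}\sum x(a,a')^2$. The function $\phi(1+x)/x^2$ is decreasing, so
$$I=q^{-2}\sum\phi(1+x(a,a'))\ge\frac{\ln q-1}{q}\,\chi.\tag{13}$$

Let $\gamma=\theta/(q-1)$ and $\psi(a,b)=q\pi_a(b)=1-\gamma(q1[a=b]-1)$. Since $r$ has uniform marginals,
$$\kappa(b,b'\mid a,a')=\frac{r(b,b')\psi(a,b)\psi(a',b')}{1+\gamma^2x(a,a')}$$
is a probability kernel. Let $r\kappa$ be the corresponding law of the four colors, and put $J=\mathrm{KL}(\rho\|r\kappa)$. By symmetry $(B,B')$ has law $r$ under $\rho$. Hence
$$K-I=J-\mathbb E\ln(1+\gamma^2x(A,A'))\ge J-\gamma^2\chi\ge J-(\beta\theta^2+o(1))\frac Id.\tag{14}$$

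To bound $T$, direct summation gives
$$\kappa(B=a\mid a,a')=s\,\frac{1-\gamma x(a,a')}{1+\gamma^2x(a,a')},\qquad
\kappa(B'=a'\mid a,a',b)=s\,\frac{1+x(b,a')}{1-\gamma x(b,a')}.$$
The first expression differs from $s$ by at most $2|x(a,a')|/q^2$. Its mean squared deviation from $s$ is therefore at most $4\chi/q^3$.

The second differs from $s$ by at most $2|x(b,a')|/q$. Let $F\in[0,1]$ be its squared deviation. Under $r\kappa$, each value of $(B,A')$ has probability at most $2/q^2$, so $\mathbb E_{r\kappa}F\le8\chi/q^2$. The variational formula gives
$$\mathbb E_\rho F\le J+\ln\mathbb E_{r\kappa}e^F\le J+16\chi/q^2.$$

By Pinsker's inequality and the chain rule, the mean squared differences between these two conditional probabilities and those of $\rho$ sum to at most $J/2$. Using (13), we obtain
$$T\le3J+40\chi/q^2=O(J+I/d).$$
Combining this with (14),
$$\Psi(\rho)-(I+K)\ge(1-o(1))J+\big(2(1-\zeta)-\beta\theta^2-o(1)\big)\frac Id.$$
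This is non-negative by (11). ∎

### 5.3 The whole graph

We now prove Lemma 1. Fix $q$, let $N\to\infty$, and condition on the data revealed in Section 3.1. Let $M_1$ and $M_2$ be the numbers of inner and outer links. Both are of order $N$.

We define a random labeling of the half-links, independent of the pairings. Each $v\in V$, of inner degree $d_v$, independently draws a uniform color $a_v$ and then a vector $(b_i)$ from $\mu_{d_v,a_v}$. Its inner half-links get the labels $(a_v,b_i)$, and its outer half-links get $a_v$. The outer half-links on the side of $W$ are labeled by the demands of Section 3.3, drawn independently.

An inner link is *matched* if its labels have the form $(a,b)$ and $(b,a)$. An outer link is matched if its labels agree. With $\sigma(v)=a_v$, a node of $V$ whose inner and outer links are all matched has the properties in Lemma 1. It therefore suffices to find a possible labeling with $O(N^{0.9})$ unmatched links.

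**Adjusting the counts.** By bounded differences, w.h.p. every label count is within $N^{2/3}$ of its mean. On this event, change $O(N^{2/3})$ labels to reach fixed target counts, within $O(1)$ of the means. We choose the inner targets symmetric, and even on the diagonal. We choose the outer targets equal on the two sides.

Let $\mathcal Z$ be the probability, over the labeling, that this event occurs and that the adjusted labeling matches every link. It is a function of the pairings.

**The moment ratio.** Write $\mathrm{Ent}$ for Shannon entropy. Suppose the inner labels have empirical law $\rho$ and admit a fully matched pairing. By Stirling's formula, a uniform pairing is fully matched with probability $\exp(-M_1\mathrm{Ent}(\rho)+O(\ln N))$. For outer labels with common empirical law $r$, the probability is $\exp(-M_2\mathrm{Ent}(r)+O(\ln N))$. The same formulas apply to pairs of labelings.

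For two independent unadjusted labelings, let $\rho$, $r_V$ and $r_W$ be the empirical laws of the pairs of labels on the inner half-links and on the two sides of the outer links. These take $N^{O(1)}$ values.

A pair contributes to $\mathbb E\mathcal Z^2$ only if the adjusted inner law is symmetric and the two adjusted outer laws agree. In that case $\|r_V-r_W\|=O(N^{-1/3})$. Moreover, $\rho$ is within $O(N^{-1/3})$ of a law satisfying the hypotheses of Lemma 4. Indeed, since $\pi$ has full support, the marginals of the adjusted law can be made exactly $\pi$ by mixing in a product of two symmetric laws with weight $O(1/N)$.

Perturbations of this size change entropies by $O(N^{-1/3}\ln N)$. They change $T$ by $O(N^{-1/3})$, because $T$ is a sum of Lipschitz terms $(x-sy)^2/y$ with $0\le x\le y$. Therefore
$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le e^{O(N^{2/3}\ln N)}\max\ \mathbb P(\rho,r_V)\,\mathbb P(r_W)\,e^{M_1\Psi(\rho)+M_2I(r_W)},\tag{15}$$
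where the maximum is over the contributing values. We bound the two probabilities separately.

**The side of $V$.** Condition the two labelings on $(\rho,r_V)$. Let $r_v$ be the conditional law of $(a_v,a'_v)$. The relative entropy of the conditioned law with respect to the original one is $-\ln\mathbb P(\rho,r_V)$. Since the original law is a product over nodes, this is at least the sum of the relative entropies at the nodes.

At each node apply the chain rule in the order $(a_v,a'_v)$, $(b_i)$, $(b'_i)$. Apply Lemma 3 to the last two terms. Then average over the $2M_1$ inner half-links, using the convexity of $f_a$. For the first vector we retain the conditioning on $(A,A')$, and for the second the conditioning on $(A,A',B)$. This yields
$$-\ln\mathbb P(\rho,r_V)\ge\sum_vI(r_v)+2M_1\Big[\Big(1-\frac\eta d\Big)K-\eta T\Big].$$
A node has at most $d_+$ inner and $t$ outer half-links. By convexity, $\sum_vI(r_v)$ is at least $2M_1I/d_+$, and also at least $M_2I(r_V)/t$. Thus
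$$-\ln\mathbb P(\rho,r_V)\ge M_1\Psi(\rho)+\frac\zeta tM_2I(r_V).\tag{16}$$

**The side of $W$.** Put $\omega=\zeta/(2t)$ and $f=\ln(\omega+(1-\omega)q^2r_W)$. The uniform mean of $e^f$ is one, so that of $f$ is at most zero. Concavity of the logarithm gives $\mathbb E_{r_W}f\ge(1-\omega)I(r_W)$. Pinsker's inequality gives $\|f\|_\infty^2\le C_1I(r_W)$.

Sum $f$ over the pairs of demands. The half-links outside $\Gamma$ contribute a factor one to the exponential moment of this sum. By the bounded differences inequality and Section 3.3, those at $\Gamma$ contribute at most $\exp(C_2\varepsilon N\|f\|_\infty^2)$. The constants $C_1,C_2$ depend only on $\beta$ and $q$. Since $M_2\ge N$, Markov's inequality gives, for $\varepsilon\le\omega/(C_1C_2)$,
$$-\ln\mathbb P(r_W)\ge\Big(1-\frac\zeta t\Big)M_2I(r_W).\tag{17}$$

**Concentration.** Inserting (16) and (17) in (15), we find
$$\mathbb P(\mathcal Z>0)\ge\frac{(\mathbb E\mathcal Z)^2}{\mathbb E\mathcal Z^2}\ge e^{-O(N^{2/3}\ln N)}.$$
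Let $\mathcal Y$ be the least number of unmatched links over all possible unadjusted labelings. If $\mathcal Z>0$, then $\mathcal Y=O(N^{2/3})$. Switching two links changes $\mathcal Y$ by at most two. Exposing the pairings one link at a time, Azuma's inequality gives
$$\mathbb P(|\mathcal Y-\mathbb E\mathcal Y|>y)\le2e^{-y^2/(CN)}.$$
The two estimates force $\mathbb E\mathcal Y=O(N^{5/6}\ln N)$. Hence $\mathcal Y\le N^{0.9}$ w.h.p. This proves Lemma 1, and with it (B) and (C). ∎

## 6 Conclusions

For large $q$ and average degree $\beta q\ln q$, with $\beta>1$ fixed, quasi-solutions cannot be avoided in a description of all the deep local minima of a random graph. The worst-case fraction of defective links is of order $1/k$ for $k\le k_N$. It does not fall below order $1/\ln N$ even when the barriers are extensive. Thus the construction of [1], with a suitable radius, is optimal up to a constant factor.

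The example also shows that a small residual need not indicate a nearby solution. The state in (B) has cavity warnings with residual $O(N/\ln N)$, but every exact solution is at distance at least $\delta N$ from them.

Our states are specially constructed. We do not know whether ground states, or typical states at a given energy, have defects of the same order. The case of small $q$ also remains open.
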